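\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[height=7.8in,width=5.8in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title{Guessing Without Going Over}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ``Price Is Right'' guessing game of Mendes and Morrison, $n$ players ante one unit each and
simultaneously guess a number drawn uniformly from $[0,1]$. The highest guess not exceeding the number takes
the pot, and the antes are returned if every guess is too high. We solve this game for every $n\geq 2$. Among
all profiles of mixed strategies, symmetric or not, it has exactly one Nash equilibrium. We give the
equilibrium quantile function as an explicit power series, and in closed form for three players. We also find
the unique strategy that does best against colluding opponents, together with the exact payoff it guarantees.
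That payoff is $0$ for two players, is negative for three or more, and tends to $-1/2$ as $n$ grows.
\end{abstract}

\section{Introduction and Background.}

An office pool on the weight of a prize pumpkin often comes with a catch: the best estimate wins, but
estimates that are too high are thrown out. A low guess invites a colleague to slip in just above it, and a
high guess may not count at all. How should one guess? Does the answer change if everyone else in the office
is working together?

Mendes and Morrison \cite{MM} modeled such contests by their ``Price Is Right'' game. Each of $n\geq 2$
players antes one unit and picks a number in $[0,1]$ without seeing the other choices. A target $r$ is then
drawn uniformly from $[0,1]$. The pot goes to the largest guess that is at most $r$ and is split evenly in case
of a tie. If all guesses exceed $r$, the antes are returned. (A target with a continuous, strictly increasing
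distribution function on an interval is reduced to the uniform case by a change of scale.) Mendes and Morrison
solved the two player game and found a numerical power series for three players. Assuming that a
differentiable optimal strategy exists, they showed that its largest guess is $1-1/n+1/n^2$. They did not
determine a strategy for any $n\geq4$.

We answer both of our opening questions for every $n$. In section \ref{eq} we prove that the game has exactly
one Nash equilibrium, assuming neither symmetry nor smoothness. We compute it and describe its shape for large
$n$. In section \ref{coal} we find the largest payoff that one player can guarantee against the other $n-1$,
and the only strategy that guarantees it. Section \ref{approx} shows that approximate equilibria of the
discretized game converge to the equilibrium of section \ref{eq}.

The closest earlier work besides \cite{MM} is that of Lotker, Patt-Shamir, and Tuttle \cite{LPT}, who studied
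the game in which nothing is returned when all guesses are too high. They characterized its equilibrium for two
players. For $n$ players they proved that the \emph{symmetric} equilibrium is unique and gave an algorithm to
approximate it. Symmetric equilibria of extensions of their game are analyzed in \cite{AS,MSM}. Related
prediction games are treated in \cite{Sak,MS}, and versions with sequential guesses, with and without
alliances, in \cite{FG}. As far as we know, asymmetric equilibria had not been ruled out for $n\geq3$, with or
without the refund, and the simultaneous game against a coalition had not been solved. Our uniqueness theorem
covers the game without the refund as well. Integral equations are the classical tool for games of timing
\cite{Kar}, and working with the inverse of a distribution function is a familiar device (compare \cite{Ew}).
The main new arguments are a maximum principle for the difference of two strategies and a counting bound
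against coalitions.

The other game in \cite{MM}, in which the closest guess wins, is Hotelling's location game \cite{Sh,OP,Ew}. We
do not treat it here. It does have asymmetric equilibria, such as $(1/4,1/4,3/4,3/4)$ for four players. The
rest of this section fixes our terms and records what every equilibrium must look like.

Throughout, $m=n-1$. It is convenient to measure a player's return by his \emph{share} of the pot, and to give
each player the share $c$ when all guesses are too high, where $0\leq c<1$. The game of \cite{MM} has $c=1/n$,
and the payoff to a player with share $S$ is then $nS-1$. Apart from conventions about ties, the game of
\cite{LPT} has $c=0$.

Fix a player $i$ and the guesses $x_j$ of his opponents. Let $\nu(x)$ be the smallest of these guesses that is
greater than $x$, or $1$ if there is none. If player $i$ guesses $x$ and exactly $k$ opponents do the same,
then his share, averaged over $r$, is
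\begin{equation}
\label{share}
\frac{\nu(x)-x}{k+1}+c\min\Big\{x,\ \min_{j\neq i}x_j\Big\}.
\end{equation}

\begin{definition}
A \emph{strategy} is the cumulative distribution function of a random guess in $[0,1]$. Strategies
$F_1,\dots,F_n$, played independently, form a \emph{Nash equilibrium} if no player can raise his expected share
by changing only his own strategy. When $c=1/n$, the \emph{guarantee} of a strategy is the infimum of its
expected payoff over all choices of the opponents' guesses. A \emph{maximin strategy} is one with the largest
guarantee.
\end{definition}

Both notions appear in \cite{MM}. The stated goal there is a Nash equilibrium, while the formal definition of a
solution asks for strategies that guarantee payoffs adding up to zero. We will see that the two notions agree
only when $n=2$.

Now let the opponents' guesses be random. Let $U_i(x)$ be the expected value of \eqref{share}, and let $V_i(x)$
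be the expected value when $k$ is replaced by $0$, so that player $i$ wins all ties. For independent strategies,
\begin{equation}
\label{V}
V_i(x)=\int_x^1\prod_{j\neq i}\big(1-F_j(r)+F_j(x)\big)\,dr+c\int_0^x\prod_{j\neq i}\big(1-F_j(r)\big)\,dr.
\end{equation}
The function $\nu$ is nondecreasing and right continuous, and $\nu(x)>x$ for $x<1$. The following facts are
therefore true whether or not the opponents are independent.
\begin{enumerate}
\item[(a)] $V_i$ is right continuous and upper semicontinuous.
\item[(b)] $U_i(x)=V_i(x)$ unless $x<1$ and some opponent guesses $x$ with positive probability. In that case
$U_i(x)<V_i(x)$, and $V_i(x-)<V_i(x)$ if $x>0$.
\item[(c)] If $a<a'$ and almost surely no opponent guesses in $(a,a']$, then $V_i(a')<V_i(a)$.
\item[(d)] $V_i(1)<V_i(0)$.
\end{enumerate}
For (c), note that $\nu(a)=\nu(a')$ almost surely, so $V_i(a')\leq V_i(a)-(1-c)(a'-a)$. For (d), note that
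$\min_{j\neq i} x_j\leq\nu(0)$, so $V_i(1)\leq cV_i(0)$, and that $V_i(0)>0$.

\begin{theorem}
\label{basic}
Let $0\le c<1$, and let $F_1,\dots,F_n$ be a Nash equilibrium with expected shares $v_1,\dots,v_n$. Then
$V_i\leq v_i$ on $[0,1]$, with equality on the support of $F_i$. No support contains $1$, no strategy has an
atom in $(0,1]$, and at most one strategy has an atom at $0$.
\end{theorem}

\begin{proof}
We have $U_i\leq v_i$ everywhere, with equality $F_i$-almost everywhere. Since $V_i=U_i$ outside a countable
subset of $[0,1)$, right continuity gives $V_i\leq v_i$ everywhere. The set on which $V_i\geq v_i$ is closed by
(a) and has full $F_i$-measure, so it contains the support. By (d) it does not contain $1$.

Suppose that $F_j$ has an atom at $a<1$. For $i\neq j$, fact (b) gives $U_i(a)<v_i$, so $F_i$ has no atom at
$a$. If $a>0$, then also $V_i(a-)<v_i$, so the support of $F_i$ misses an interval just to the left of $a$. Thus
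for some $\delta>0$ no opponent of $j$ guesses in $(a-\delta,a]$. By (c), $V_j(a)<V_j(a-\delta)\leq v_j$, which
is impossible because $a$ is in the support of $F_j$.
\end{proof}

\section{The Equilibrium.}
\label{eq}

We first show that the players cannot divide up the interval among themselves. The idea is to compare two
players at a point where one distribution function is farthest ahead of the other.

\begin{theorem}
\label{sym}
For every $n\geq2$ and $0\leq c<1$, all players use the same strategy in any Nash equilibrium.
\end{theorem}

\begin{proof}
Suppose not, and let $u$ be the largest point in any of the supports. For two players $i$ and $j$, put
$D=F_i-F_j$ and
\begin{equation*}
K(x,r)=\prod_{k\neq i,j}\big(1-F_k(r)+F_k(x)\big),\qquad L(r)=\prod_{k\neq i,j}\big(1-F_k(r)\big).
\end{equation*}
By Theorem \ref{basic}, $D$ is continuous on $[0,1]$. It vanishes on $[u,1]$. We claim that $i$, $j$, and a
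point $x<u$ can be chosen so that
\begin{enumerate}
\item[(i)] $x$ is in the support of $F_i$ and $u$ is in the support of $F_j$;
\item[(ii)] $D(x)>0$, and $D(r)\leq D(x)$ for $r\geq x$;
\item[(iii)] $K(x,r)>0$ for $x\leq r<u$.
\end{enumerate}

Suppose first that some support ends before $u$. Among such supports, let that of $F_i$ end last, and call its
largest point $x$. Let $j$ be a player whose support ends at $u$. Then $D=1-F_j$ on $[x,1]$, which gives (ii).
For each $k$, either $F_k(x)=1$ or $F_k(r)<1$ for all $r<u$, which gives (iii).

Suppose instead that all the supports end at $u$. Then (iii) is automatic. Choose $i$ and $j$ so that $D$ is
positive somewhere, and let $x$ be the first point at which $D$ attains its maximum. Then $x<u$ and (ii) holds.
If $x=0$, then $F_i(0)>0$. If $x>0$, then $F_i(x)-F_i(x')\geq D(x)-D(x')>0$ for all $0\le x'<x$. Either way $x$
is in the support of $F_i$. This proves the claim.

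Let $\Delta=V_i-V_j$. From (i) and Theorem \ref{basic},
\begin{equation}
\label{oneway}
\Delta(x)\geq v_i-v_j\geq\Delta(u).
\end{equation}
On the other hand, \eqref{V} gives
\begin{equation*}
\Delta(x)=\int_x^1K(x,r)\big(D(r)-D(x)\big)\,dr+c\int_0^xL(r)D(r)\,dr,\qquad
\Delta(u)=c\int_0^1L(r)D(r)\,dr.
\end{equation*}
Subtracting, and using (ii) together with $0\leq L(r)\leq K(x,r)$, we find
\begin{align*}
\Delta(u)-\Delta(x)
&=\int_x^1\Big[\big(K(x,r)-cL(r)\big)\big(D(x)-D(r)\big)+cL(r)D(x)\Big]\,dr\\
&\geq(1-c)\int_x^uK(x,r)\big(D(x)-D(r)\big)\,dr.
\end{align*}
The last integral is positive by (ii) and (iii), because $D(r)\to0$ as $r\to u$. This contradicts
\eqref{oneway}.
\end{proof}

The equation for the common strategy $F$ is nonlinear, but the equation for its inverse is linear. To state the
solution, set $a_k=0$ for $k<0$, $a_0=1$, and
\begin{equation}
\label{rec}
a_k=\sum_{j=1}^{\min(k,m)}(-1)^{j-1}\frac{\binom{m}{j}}{\binom{k}{j}}\,a_{k-j}+c\,\frac{k-m}{k}\,a_{k-m}
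\qquad(k\geq1).
\end{equation}

\begin{theorem}
\label{main}
Let $n\geq2$ and $0\leq c<1$. The series $R(w)=\sum_{k\geq0}a_kw^k$ converges whenever $c|w|^m<1$. The game has
exactly one Nash equilibrium, and in it every player uses the strategy $F$ given by
\begin{equation*}
F^{-1}(t)=1-\frac{R(1-t)}{R(1)}\qquad(0\leq t\leq1).
\end{equation*}
The support of $F$ is an interval $[0,u]$, on which $F$ is analytic with positive derivative. In the ``Price Is
Right'' game, where $c=1/n$, we have $R(1)=n^2/(n-1)$ and $u=1-1/n+1/n^2$.
\end{theorem}

\begin{proof}
By Theorems \ref{basic} and \ref{sym}, an equilibrium consists of $n$ copies of an atomless strategy $F$ whose
support ends at some $u<1$. Write $V$ for the common value of the $V_i$. If $F$ were constant on an interval
$[a,a']\subseteq[0,u]$ with $a<a'$, we could take $a'$ in the support, and (c) would contradict Theorem
\ref{basic}. So $F$ increases strictly on $[0,u]$, and $V$ is constant there. Conversely, let $F$ increase
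continuously and strictly from $0$ to $1$ on an interval $[0,u]$ with $u<1$, and suppose that $V$ is constant
on $[0,u]$. Then (b) and (c) show that $F$ gives an equilibrium.

For any $F$ that increases in this way, put $Z(w)=1-F^{-1}(1-w)$, so that $Z(0)=1-u$ and $Z(1)=1$. Substitute
$x=1-Z(w)$ and $r=1-Z(s)$ in \eqref{V} and integrate by parts:
\begin{align*}
V(x)&=(1-w)^mZ(0)+\int_0^w(1-w+s)^m\,dZ(s)+c\int_w^1s^m\,dZ(s)\\
&=Z(w)-m\int_0^w(1-w+s)^{m-1}Z(s)\,ds+c\int_w^1s^m\,dZ(s).
\end{align*}
Comparing with $w=0$, we see that $V$ is constant on $[0,u]$ exactly when $R=Z/Z(0)$ satisfies
\begin{equation}
\label{volt}
R(w)=1+m\int_0^w(1-w+s)^{m-1}R(s)\,ds+c\int_0^ws^m\,dR(s).
\end{equation}
Another integration by parts turns this into the Volterra equation
\begin{equation*}
R(w)=\frac{1}{1-cw^m}+m\int_0^w\frac{(1-w+s)^{m-1}-cs^{m-1}}{1-cw^m}\,R(s)\,ds,
\end{equation*}
which has exactly one continuous solution on $[0,1]$. Its kernel is analytic and bounded on each complex disc
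$|s|,|w|\leq\rho$ with $c\rho^m<1$. Integrating along segments from $0$, the $k$th term of the Neumann series is
$O(C^k/k!)$ on such a disc for some $C$. Hence the solution is analytic for $c|w|^m<1$. Since
\begin{equation*}
m\int_0^w(1-w+s)^{m-1}s^l\,ds=\sum_{j=1}^m(-1)^{j-1}\frac{\binom mj}{\binom{l+j}{j}}\,w^{l+j},
\end{equation*}
comparing coefficients in \eqref{volt} gives \eqref{rec}. This proves uniqueness.

For existence we need $R$ to be increasing. Put $p(w)=m(1-w)^{m-1}$ and write
$(f*g)(w)=\int_0^wf(w-s)g(s)\,ds$. Differentiating \eqref{volt} gives
\begin{equation}
\label{deriv}
(1-cw^m)R'=p+p*R'.
\end{equation}
Thus $R'(0)=m>0$. At a first zero of $R'$ in $(0,1]$ the right side would be positive, so $R'>0$ on $[0,1]$.
Therefore $Z=R/R(1)$ does come from a strategy $F$, with $u=1-1/R(1)$, and this $F$ is analytic with positive
derivative on $[0,u]$.

Finally, \eqref{V} gives $V(u)=1-u+cV(0)$. When $c=1/n$ the shares add up to $1$, so $V(0)=V(u)=1/n$ and
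$1-u=(n-1)/n^2$.
\end{proof}

The rule for ties entered only through (b), so the theorem also holds if tied winners receive nothing.

For the rest of the paper we take $c=1/n$. The coefficients $a_k$ are then rational, and the series converges
geometrically on all of $[0,1]$. For two players, \eqref{rec} gives $a_k=(k+1)/2^k$, so $R(w)=(1-w/2)^{-2}$ and
we recover the strategy $F(x)=1/\sqrt{1-x}-1$ of \cite{MM}. The series can also be summed for three players.

\begin{theorem}
\label{three}
The equilibrium strategy of the three player ``Price Is Right'' game is given by
\begin{equation*}
F^{-1}(t)=\frac{t(5-t)}{6}+\frac{t(1+t)}{18}\left(\frac{\sqrt3+1-t}{\sqrt3-1+t}\right)^{\sqrt3}
\qquad(0\le t\le 1).
\end{equation*}
\end{theorem}

\begin{proof}
With $m=2$ and $c=1/3$, differentiating \eqref{volt} twice gives
\begin{equation*}
\big((3-w^2)R'\big)'-6R'+6R=0,\qquad R(0)=1,\quad R'(0)=2.
\end{equation*}
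The polynomial $(1+w)(2+w)$ satisfies the differential equation. Let
$E(w)=\big((\sqrt3+w)/(\sqrt3-w)\big)^{\sqrt3}$, so that $(3-w^2)E'=6E$. A product $EP$ is a solution exactly
when $\big((3-w^2)P'\big)'+6P'+6P=0$, which is the same equation with $w$ replaced by $-w$. So $(1-w)(2-w)E(w)$
is a second solution. The initial conditions give
\begin{equation*}
R(w)=\tfrac34(1+w)(2+w)-\tfrac14(1-w)(2-w)E(w),
\end{equation*}
and $F^{-1}(t)=1-\frac29R(1-t)$ is the stated function.
\end{proof}

For example, $F'(0)=18/\big(15+(2+\sqrt3)^{\sqrt3}\big)\approx0.72619$, in agreement with the first coefficient
computed numerically in \cite{MM}. With many players the equilibrium is nearly uniform. The first correction is
a dip at the bottom of the support and a bump at the top.

\begin{theorem}
\label{large}
In the ``Price Is Right'' game, as $n\to\infty$ and uniformly for $0\leq x\leq u$,
\begin{equation*}
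F(x)=\frac{n}{n-1}\,x+O(n^{-2})\qquad\text{and}\qquad
F'(x)=1+\frac{1-2e^{-nx}+e^{-n(u-x)}}{n}+O(n^{-2}).
\end{equation*}
\end{theorem}

\begin{proof}
Let $n\geq4$ and $q(w)=(1-w)^m$. Integrating the first integral in \eqref{volt} by parts gives
\begin{equation*}
q+q*R'=1+\frac1n\int_0^ws^mR'(s)\,ds.
\end{equation*}
Add $n$ times this equation to \eqref{deriv}, and write $R'=n+d$ and $\eta=p-nq=(1-w)^{n-2}(nw-1)$. Because
$\int_0^w\eta=-w(1-w)^m$, the result is
\begin{equation}
\label{d}
d(w)=w^m+w^n+(nw^2-1)(1-w)^{n-2}+\left[(\eta*d)(w)+\frac{w^md(w)}{n}+\int_0^ws^md(s)\,ds\right].
\end{equation}
Now $\int_0^1|\eta|=\frac2n(1-\frac1n)^m\leq\frac1n$, so the bracket is at most $\frac3n\max|d|$ in absolute
value. Also $0\le nw^2(1-w)^{n-2}\leq2/(n-1)$, because $\binom n2w^2(1-w)^{n-2}\leq1$. The terms outside the
bracket therefore total at most $3$ in absolute value. It follows that $\max|d|\leq3n/(n-3)\le12$, and so the
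bracket is $O(1/n)$. For fixed $j$ we have $(1-t)^{n-j}=e^{-nt}+O(1/n)$ uniformly on $[0,1]$, and \eqref{d}
becomes
\begin{equation*}
d(1-t)=2e^{-nt}-e^{-n(1-t)}+O(1/n).
\end{equation*}

Put $t=F(x)$. By Theorem \ref{main},
\begin{equation*}
x=\frac{m}{n^2}\int_{1-t}^1(n+d),\qquad u-x=\frac m{n^2}\int_0^{1-t}(n+d),\qquad
F'(x)=\frac{n^2}{m\big(n+d(1-t)\big)}.
\end{equation*}
Since $\int_0^1|d|=O(1/n)$, the first formula gives the estimate for $F$. The first two formulas also give
$x=t(1+O(1/n))$ and $u-x=(1-t)(1+O(1/n))$. As $se^{-s}$ is bounded for $s\geq0$, we may replace $e^{-nt}$ and
$e^{-n(1-t)}$ by $e^{-nx}$ and $e^{-n(u-x)}$ with error $O(1/n)$. The third formula now gives the estimate for
$F'$.
\end{proof}

\section{One Against the Rest.}
\label{coal}

In this section a single player faces $m=n-1$ opponents who coordinate their guesses, and $c=1/n$. The
opponents will do best by spacing their guesses evenly along a suitable scale and then shifting them all by the
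same random amount. We call the coordinate on this scale $s$. It runs from $0$ to $m$, and the opponents will
stand one unit apart. We need two functions of $s$: a distribution function $\phi$ for the single player, and a
function $y$ that converts $s$ into a guess.

Both are built from the renewal function of the uniform distribution,
\begin{equation*}
M(s)=\sum_{k=0}^{\lfloor s\rfloor}\frac{(-1)^k(s-k)^k}{k!}\,e^{s-k}\qquad(s\geq0),
\end{equation*}
with $M(s)=0$ for $s<0$. This is the expected number of independent uniform numbers from $[0,1]$ needed for
their sum to exceed $s$. It is continuous and strictly increasing on $[0,\infty)$, has $M(0)=1$, and satisfies
$M'(s)=M(s)-M(s-1)$ for $s>0$, $s\neq1$. By the renewal theorem, $M(s)=2s+2/3+o(1)$ as $s\to\infty$
\cite[Chapter XI]{Fe}.

Let $\lambda(s)=\min\{1,(m+s)/n\}$. Given $\sigma\in[0,1]$, let $\phi$ be the Lipschitz function on
$(-\infty,m]$ that vanishes for $s\leq\sigma$ and satisfies
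\begin{equation}
\label{phi}
\lambda(s)\phi'(s)=\phi(s)-\phi(s-1)+\frac{1-\phi(s)}{n}\,\mathbf 1_{s<1}
\end{equation}
for almost every $s\in(\sigma,m)$. Solving on one unit interval at a time shows that there is exactly one such
function. On $[\sigma,1]$ it is
\begin{equation*}
\phi(s)=\frac1m\left[\left(\frac{m+s}{m+\sigma}\right)^m-1\right].
\end{equation*}

\begin{theorem}
\label{sigma}
There is exactly one $\sigma=\sigma_n$ in $[0,1)$ for which $\phi(m)=1$. It is the solution of
\begin{equation}
\label{root}
\int_\sigma^1M(m-t)\left(1-\frac{t(m+t)^{m-1}}{(m+\sigma)^m}\right)dt=m.
\end{equation}
We have $\sigma_2=0$ and $\sigma_n>0$ for $n\geq3$. The function $\phi$ increases strictly on $[\sigma_n,m]$.
\end{theorem}

\begin{proof}
On $(0,1)$ we have $\phi'(s)=(m+s)^{m-1}(m+\sigma)^{-m}\mathbf 1_{s>\sigma}$, and on $(1,m)$ we have
$\phi'(s)=\int_{s-1}^s\phi'$. The latter is a Volterra equation with a nonnegative kernel. Its solution depends
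linearly, continuously, and monotonically on the values of $\phi'$ on $(0,1)$, and constant data give a constant
solution. Hence $\phi(m)=\int_0^m\phi'$ is a continuous, strictly decreasing function of $\sigma$. It vanishes
at $\sigma=1$. At $\sigma=0$ we have $\phi'\geq1/m$, so $\phi(m)\geq1$, with equality only when $m=1$. This gives
the assertions about existence, uniqueness, and sign. For $\sigma<1$, the derivative $\phi'$ is positive on
$(\sigma,1)$, and the averaging equation keeps it positive on $(1,m)$.

The function $\phi'(t)-\phi(t)+\phi(t-1)$ equals
\begin{equation}
\label{psi}
\psi(t)=\frac1m\left(1-\frac{t(m+t)^{m-1}}{(m+\sigma)^m}\right)
\end{equation}
on $(\sigma,1)$ and vanishes almost everywhere else. Variation of constants gives
$\phi(s)=\int_\sigma^1M(s-t)\psi(t)\,dt$, so $\phi(m)=1$ is the same as \eqref{root}.
\end{proof}

From now on $\sigma=\sigma_n$. To define the scale, put $z(s)=M(m-s)$ for $s\geq1$ and
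\begin{equation*}
z(s)=\frac{1}{(m+s)^n}\left(n^nz(1)-n\int_s^1(m+t)^mz(t+1)\,dt\right)\qquad(\sigma\leq s\leq1).
\end{equation*}
Then $\lambda(s)z'(s)=z(s+1)-z(s)$ on $(\sigma,m)$, with finitely many exceptions. Since $z(t+1)<z(1)$ for
$t>0$, the displayed formula gives $z(s)\geq z(1)>z(s+1)$ on $(\sigma,1)$. So $z$ decreases strictly on all of
$[\sigma,m]$. Let
\begin{equation*}
y(s)=0\quad(s\leq\sigma),\qquad y(s)=1-\frac{z(s)}{z(\sigma)}\quad(s\geq\sigma).
\end{equation*}
On $[\sigma,m]$ the function $y$ is Lipschitz and increases strictly from $0$ to a number $b<1$. For $s>m$ it
equals $1$. With finitely many exceptions,
\begin{equation}
\label{y}
\lambda(s)y'(s)=y(s+1)-y(s)>0\qquad(\sigma<s<m).
\end{equation}

Let $H$ be the strategy of guessing $y(T)$, where $T$ has distribution function $\phi$. It is atomless and has
support $[0,b]$. The \emph{ladder} is the joint plan in which the opponents draw $\tau$ uniformly from $(0,1)$
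and guess
\begin{equation*}
y(\tau),\ y(\tau+1),\ \dots,\ y(\tau+m-1).
\end{equation*}

\begin{theorem}
\label{value}
For every $n\geq2$, the largest guarantee in the ``Price Is Right'' game is $-\sigma_n$. The strategy $H$ earns
at least $-\sigma_n$ against all guesses of the opponents, and no strategy earns more than $-\sigma_n$ against
the ladder.
\end{theorem}

\begin{proof}
We first bound the player's share against the ladder. Let $V$ be his expected share when he wins all ties. For
$\sigma\leq s\leq m$, the first point of $\tau+\mathbb Z$ above $s$ is uniform between $s$ and $s+1$. Since
$y=1$ beyond $m$,
\begin{equation*}
V(y(s))=\int_s^{s+1}y(a)\,da-y(s)+\frac1n\int_0^1y\big(\min\{s,\tau\}\big)\,d\tau.
\end{equation*}
This function of $s$ is Lipschitz, and its derivative $y(s+1)-y(s)-\lambda(s)y'(s)$ vanishes by \eqref{y}. So
$V$ equals a constant $\kappa$ on $[0,b]$, and by (c) it is smaller on $(b,1]$. No strategy has expected share
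above $\kappa$ against the ladder, and $H$ has expected share exactly $\kappa$.

To evaluate $\kappa$, play $H$ against the ladder and condition on the target $r=y(s)$, where $\sigma<s\leq m$.
The player wins if $T\leq s$ and $(T,s]$ misses $\tau+\mathbb Z$. This has probability
$\int_{s-1}^s(1-s+a)\phi'(a)\,da$. All guesses are too high if $T>s$ and $\tau>s$. After an integration by
parts, his conditional share is
\begin{equation}
\label{cond}
\phi(s)-\int_{s-1}^s\phi(a)\,da+\frac{\max\{1-s,0\}}{n}\big(1-\phi(s)\big).
\end{equation}
The derivative of \eqref{cond} vanishes by \eqref{phi}, and its value at $s=\sigma$ is $(1-\sigma)/n$. A target
above $b$ gives the same outcome as the target $b$. Hence
\begin{equation*}
\kappa=\frac{1-\sigma}{n},
\end{equation*}
which corresponds to the payoff $n\kappa-1=-\sigma$.

It remains to show that $H$ has expected share at least $\kappa$ against arbitrary guesses. Consider the
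disjoint events
\begin{equation*}
E_1=\{y(T)\leq r<y(T+1)\},\qquad E_2=\big\{r<\min\{y(T),y(1)\}\big\}.
\end{equation*}
Say that an opponent's guess $x$ \emph{blocks} $E_1$ if $E_1$ occurs and $y(T)\leq x\leq r$. Say that it blocks
$E_2$ if $E_2$ occurs and $x\leq r$. The player takes the whole pot when $E_1$ occurs unblocked, and he receives
the share $1/n$ when $E_2$ occurs unblocked. By the union bound, his expected share against $x_1,\dots,x_m$ is
at least
\begin{equation}
\label{union}
\Pr(E_1)+\frac1n\Pr(E_2)-\sum_{j=1}^m\ell(x_j),
\end{equation}
where $\ell(x)=\Pr(x\text{ blocks }E_1)+\frac1n\Pr(x\text{ blocks }E_2)$. For $\sigma\leq s\leq m$,
\begin{equation*}
\ell(y(s))=\int_{s-1}^s\big(y(a+1)-y(s)\big)\phi'(a)\,da+\frac1n\int_{\min\{s,1\}}^1\big(1-\phi(a)\big)y'(a)\,da.
\end{equation*}
This function of $s$ is Lipschitz, and almost everywhere its derivative is
\begin{equation*}
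\big(y(s+1)-y(s)\big)\phi'(s)-y'(s)\left(\phi(s)-\phi(s-1)+\frac{1-\phi(s)}n\,\mathbf 1_{s<1}\right).
\end{equation*}
By \eqref{phi} and \eqref{y}, both terms equal $\lambda\phi'y'$, so they cancel. Thus $\ell$ is constant on
$[0,b]$. Whenever a guess $x>b$ blocks an event, so does $b$, and therefore $\ell(x)\leq\ell(b)$. We conclude
that the share of $H$ against any guesses is at least
\begin{equation*}
\kappa'=\Pr(E_1)+\frac1n\Pr(E_2)-m\,\ell(b).
\end{equation*}

Finally, the bound \eqref{union} is exact against the ladder, for each $\tau$. Indeed, almost surely
$T>\sigma$ and there are no ties with the player. The first point of $\tau+\mathbb Z$ above $T$ is at most
$T+1$, so he can win only on $E_1$. Since $y(\tau)\leq y(1)$, he can get the refund only on $E_2$. A blocked
event pays him nothing. No event is blocked twice, because a guess $y(s)$ of the ladder can block $E_1$ only if
$T\leq s<T+1$, and can block $E_2$ only if $s<1$. All guesses of the ladder lie in $[0,b]$, so $H$ has expected
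share exactly $\kappa'$ against it. Hence $\kappa'=\kappa$.
\end{proof}

\begin{theorem}
\label{uniq}
For every $n\geq2$, the strategy $H$ is the only maximin strategy.
\end{theorem}

\begin{proof}
When $n=2$, two copies of a strategy with guarantee $0$ form a Nash equilibrium, and Theorem \ref{main} applies.
So let $n\geq3$, and let $G$ have expected share at least $\kappa$ against all guesses. Its share against the
ladder is then exactly $\kappa$, and so $G$ is supported in $[0,b]$. The ladder guesses $0$ with probability
$\sigma>0$, so by (b) there is no atom of $G$ at $0$.

If none of the opponents' guesses $x_1<\dots<x_m<1$ is an atom of $G$, then the share of $G$ against them is
\begin{equation*}
\Phi(x_1,\dots,x_m)=\int_0^1G-\sum_{k=1}^mG(x_k)(x_{k+1}-x_k)+\frac1n\int_0^{x_1}(1-G),
\end{equation*}
where $x_{m+1}=1$. By right continuity, $\Phi\geq\kappa$ for all $0\le x_1<\dots<x_m<1$, atoms or not. The
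guesses of the ladder avoid the atoms of $G$ for almost every $\tau$, and the average of $\Phi$ over them is
$\kappa$. So they minimize $\Phi$ for almost every $\tau$.

Put $g(s)=G(y(s))$ for $s\leq m$. This function is nondecreasing and right continuous, and it vanishes for
$s\leq\sigma$. Move the single guess $y(s)$ of a minimizing ladder to $y(t)$. For almost every $s\in(\sigma,m)$,
and all $t\in(\sigma,m]$ with $|t-s|<1$, we obtain
\begin{equation}
\label{move}
\big(g(t)-g(s)\big)\big(y(s+1)-y(s)\big)\leq\big(g(t)-g(s-1)\big)\big(y(t)-y(s)\big)
+\frac{\mathbf 1_{s<1}}{n}\int_{y(s)}^{y(t)}(1-G).
\end{equation}
On $[\sigma,m]$ the function $y$ is Lipschitz, and $y(s+1)-y(s)$ is bounded below by a positive constant. So
\eqref{move} gives $g(t)-g(s)\leq C(t-s)$ for $t>s$ in this range, with $C$ independent of $s$ and $t$. By right
continuity this extends to every $s\in[\sigma,m)$, and $g$ is Lipschitz. Now divide \eqref{move} by $t-s$ and
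let $t\to s$ from each side. With \eqref{y}, this shows that $g$ satisfies \eqref{phi} almost everywhere.
Therefore $g=\phi$ and $G=H$.
\end{proof}

For $n\geq3$, each player's guarantee is at most $-\sigma_n<0$. The game therefore has no solution in the sense
of \cite[Definition 1.1]{MM}, and the three player strategy found there should be understood as the Nash
equilibrium. For these $n$ the equilibrium strategy is not maximin, either. At $s=1$ the derivative $\phi'$
jumps down by $(1-\phi(1))/n>0$, while $y'$ does not jump down. So the density of $H$ is discontinuous at
$y(1)$, whereas $F$ is analytic.

For three players, evaluating the integral in \eqref{root} gives
\begin{equation*}
(e+3)(2+\sigma)^2+2(3+\sigma)e^{1-\sigma}=9e+17,
\end{equation*}
so $\sigma_3\approx0.1699$. Two colluding opponents can take about $17$ percent of a careful player's ante. A
large crowd can take almost half.

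\begin{theorem}
As $n\to\infty$,
\begin{equation*}
\sigma_n=\frac12-\frac{17}{24n}+o\!\left(\frac1n\right).
\end{equation*}
\end{theorem}

\begin{proof}
By \eqref{psi}, $\psi(t)=1/n+O(n^{-2})$ uniformly on $(\sigma,1)$. Evaluating \eqref{cond} at $s=1$ gives the
exact value $\int_\sigma^1\psi=\phi(1)-\int_0^1\phi=(1-\sigma)/n$. Since $M(m-t)=2m+2/3-2t+o(1)$ uniformly for
$t\in[0,1]$,
\begin{equation*}
1=\int_\sigma^1M(m-t)\psi(t)\,dt=\frac{(2m+2/3)(1-\sigma)-(1-\sigma^2)+o(1)}{n}.
\end{equation*}
That is, $(1-\sigma)(2n-7/3-\sigma)=n+o(1)$. So $\sigma\to1/2$, and then $(1-\sigma)(2n-17/6)=n+o(1)$, which
gives the result.
\end{proof}

\section{Discrete Approximations.}
\label{approx}

Mendes and Morrison checked their three player strategy against an iterative computation in a finite game,
where the target and the guesses are restricted to $\{1/N,2/N,\dots,1\}$ and the target is uniform on this set.
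Uniqueness explains why such a check works. Call a profile an \emph{$\varepsilon$-equilibrium} of the finite
game if no player can raise his expected share by more than $\varepsilon$. The limiting argument below is a
standard one for discontinuous games (compare \cite{DM,Re}).

\begin{theorem}
Fix $n\geq2$ and $c=1/n$. For each $N$, let $F_1^N,\dots,F_n^N$ be an $\varepsilon_N$-equilibrium of the finite
game, not necessarily symmetric, where $\varepsilon_N\to0$. Then each $F_i^N$ converges uniformly to the
strategy $F$ of Theorem \ref{main}.
\end{theorem}

\begin{proof}
Consider any subsequence along which the strategies converge weakly, to $F_1,\dots,F_n$, and the expected shares
converge, to $v_1,\dots,v_n$. Then $\sum_iv_i=1$. Define $U_i$ and $V_i$ from the limiting strategies.

Shares in the finite game differ from \eqref{share} by at most $1/N$, and \eqref{share} is continuous wherever
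player $i$ is not tied with an opponent. If $x$ is not an atom of any $F_j$, then letting player $i$ deviate to
grid points tending to $x$ shows that $V_i(x)\leq v_i$. By (a) and (d), $U_i\leq V_i\leq v_i$ everywhere. But
$\sum_i\int U_i\,dF_i=1=\sum_iv_i$, so $\int U_i\,dF_i=v_i$ for each $i$. The limit is thus a Nash equilibrium,
and $F_i=F$ by Theorem \ref{main}. By compactness the whole sequence converges weakly to $F$. The convergence is
uniform because $F$ is continuous.
\end{proof}

We have not shown that the iteration in \cite{MM} converges. The theorem does say that if $N$ is large and the
iteration reaches a strategy against which no guess gains much, then that strategy is close to $F$.

\end{document}
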